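# Fine-Tuning Log-Linear Language Models with User-Level Differential Privacy from √d Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a language model can be fine-tuned with user-level differential privacy (DP) when each user's text has long-range dependence. We consider well-specified fine-tuning in which the logits of an arbitrary pre-trained model receive a bounded correction that is linear in $d$ parameters. With $N$ users and $K\ge d$ tokens per user, the minimax excess log-loss per token is, up to logarithmic factors,
$$\frac dK\cdot\min\Big\{1,\frac{\sqrt d}{N\varepsilon}\Big\}.$$
The upper bound needs no independence or mixing within a user's text, no gradient diversity, and no conditioning of the features. Private training therefore starts to help at about $\sqrt d/\varepsilon$ users. Pure-DP methods need $d/\varepsilon$ users. So does every method that predicts with one fixed parameter vector, including DP-SGD with example-level or user-level sampling. The proof rests on a dichotomy: any finite family of log-linear models either contains two large parts that a few users can tell apart, or is largely predicted by one model that adapts in context.

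## 1 Introduction

Text written by one person is correlated in topic, vocabulary and style. This is why language models trained on such text call for DP at the level of users. Charles et al. [1] and Chua et al. [2] showed that user-level DP fine-tuning is feasible at scale, using DP-SGD with example-level sampling (ELS) or user-level sampling (ULS).

The corresponding theory mostly assumes the correlation away. Its central finding is that $K$ examples per user reduce the cost of privacy by a factor of $\sqrt K$, provided that all examples are i.i.d. [3–6]. Charles et al. observe that the benefit depends on the diversity of each user's gradients, and they list a general utility theorem as missing. We ask how many users are needed, and what a longer history is worth, when no diversity is promised.

The case of fewer users than parameters matters most. For instance, [1] fine-tunes 350 million parameters on about 340 thousand users. Treating each history as one sample and applying a generic private learner [9] gives no guarantee until $N$ is of order $d/\varepsilon$.

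**Setting.** Each user's history is generated by a pre-trained model whose logits are shifted by a linear function of $d$ unknown parameters. The pre-trained model and the features may depend on the whole preceding text in any way. This covers last-layer fine-tuning, linearized fine-tuning of a full network, and $n$-gram models. Early tokens may fix a topic for good, so two users can carry information about entirely different parameters. The learner releases a next-token predictor, which is scored on a new user. Like any language model, it may condition on that user's earlier tokens.

**Contributions.** First, we give an $(\varepsilon,\delta)$ user-level DP algorithm whose excess log-loss on an *entire history* is $\tilde O(d^{3/2}/(N\varepsilon))$. The length of the history enters only through logarithms. The per-token error is therefore inversely proportional to the total number of tokens $NK$. Without training data one can achieve $\tilde O(d)$ per history. To our knowledge, ours is the first guarantee for this model that improves on that baseline for long histories with far fewer than $d$ users.

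Second, we show that this rate is optimal up to logarithms when $K\ge d$. Pure DP forces a loss of order $d\min\{1,d/(N\varepsilon)\}$ per history. The parameter vectors returned by ELS and ULS have a worst-case per-token error that does not decrease with $K$.

These results are statistical. Our algorithm is not computationally efficient.

## 2 Algorithm and Optimal User-Level Rates

Each user holds a *document* $z=(c,y_1,\dots,y_K)$, consisting of a prompt $c$ from a finite set and $K$ tokens from a finite vocabulary. The prompt may be empty, or may describe the user. The number of users $N$ is public. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$ user-level DP if
$$\Pr[\mathcal M(\mathbf z)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathbf z')\in E]+\delta$$
for all events $E$ and all datasets $\mathbf z,\mathbf z'$ that differ in one document.

**Models.** We are given a pre-trained model $p_0(y\mid h)>0$ and features $\phi(h,y)\in\mathbb R^d$, where $h=(c,y_1,\dots,y_{k-1})$ is a history. Define
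$$p_\theta(y\mid h)\propto p_0(y\mid h)\,e^{\langle\theta,\phi(h,y)\rangle},\qquad \|\theta\|_*=\max_{h,y,y'}\langle\theta,\phi(h,y)-\phi(h,y')\rangle .$$
The parameter set is $\Theta=\{\theta:\|\theta\|_*\le b\}$, where $b\ge1$. Thus fine-tuning changes each log-odds by at most $b$. Probabilities can change by a factor of $e^b$, so a logarithmic $b$ already allows polynomial changes.

Prompts follow an unknown distribution $\nu$ from a known finite family $\mathcal P$. A *hypothesis* is a pair $f=(\theta,\nu)\in\Theta\times\mathcal P$, and $P_f$ is the resulting law of a document. Users are drawn independently from $P_f$.

A *predictor* $Q$ is any positive next-token rule. We write $Q(z)=\prod_kQ(y_k\mid c,y_{<k})$, and likewise $p_\theta(z)$. A document-level mixture of predictors is again a predictor. The excess log-loss per document is
$$R(f,Q)=\mathbb E_{z\sim P_f}\log\frac{p_\theta(z)}{Q(z)}\ \ge0,$$
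and the excess per token is $R(f,Q)/K$.

**Theorem 1** (Informal version of Theorem 3). *Let $D=d+\log|\mathcal P|$. There is an $(\varepsilon,\delta)$ user-level DP algorithm whose output $\hat Q$ satisfies, for every hypothesis $f$,*
$$\mathbb E\,R(f,\hat Q)=\tilde O\Big(b^2d\min\Big\{1,\frac{\sqrt D}{N\varepsilon}\Big\}\Big).$$

In particular, the prompt distribution may be any one of $e^{O(d)}$ candidates at no cost in the rate.

**The algorithm.** A *block* $Z$ is a group of $n$ documents. The algorithm maintains a finite set $V$ of hypotheses, initially a fine net. Each round deletes an eighth of $V$, either because those hypotheses are well predicted or because the data rule them out. The parameters are set in Appendix A.

> **Algorithm 1: Cover-or-Test**
>
> **Inputs:** net $V$, number of blocks $m$, block size $n\le N/(2m)$, level $\Delta$, noise scale $\sigma$.
>
> 1. Split the first $mn$ users into blocks $Z_1,\dots,Z_m$. Start a list with $Q_0$, the uniform mixture of the models $p_\theta$ in the net.
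> 2. While $V\ne\emptyset$:
>    - **Cover.** If some predictor $Q$ has $R(f,Q)\le2\Delta$ for at least $|V|/8$ hypotheses $f\in V$, add $Q$ to the list and delete those hypotheses.
>    - **Test.** Otherwise, take $V_0,V_1,\psi$ from Lemma 1(a). Compute $\frac1m\sum_i\psi(Z_i)+\mathcal N(0,\sigma^2)$. Delete $V_0$ if the result is at least $1/2$, and delete $V_1$ if not.
> 3. Privately aggregate the list using the last $\lceil N/2\rceil$ users (Lemma 4).

The choices of $Q,V_0,V_1,\psi$ follow a fixed rule that depends only on $V$. Section 3 shows that one of the two steps is always available.

There are $\tilde O(D)$ rounds, and each test needs only constant accuracy. By composition, $\tilde O(\sqrt D/\varepsilon)$ blocks suffice. The main work is to show that we can take $\Delta=\tilde O(b^2d/n)$.

## 3 Understanding Families That Cannot Be Split

Let $W$ be a finite set of hypotheses with the uniform prior. Define the *resampling chain* on $W$ as follows. From $f$, draw a block $Z\sim P_f^{n}$, then move to a sample from the posterior given $Z$. Its transition operator $T$ is self-adjoint and positive semidefinite, and
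$$\langle F,(I-T)F\rangle=\mathbb E\operatorname{Var}(F(f)\mid Z).$$
Put $\gamma=2^{-13}$. We call $W$ *$n$-expanding* if the chain has spectral gap at least $\gamma$, that is, if
$$\gamma\operatorname{Var}F(f)\le\mathbb E\operatorname{Var}(F(f)\mid Z)\quad\text{for all }F:W\to\mathbb R.\tag{1}$$
In words, no statistic of the hypothesis can be estimated accurately from one block. The first lemma holds for any family of distributions.

**Lemma 1.** *For every finite nonempty $V$ and every $n$, at least one of the following holds.*

*(a) There are disjoint $V_0,V_1\subseteq V$, each of size at least $|V|/8$, and a $\{0,1\}$-valued test $\psi$ such that $P_f^n(\psi=i)\ge3/4$ for all $f\in V_i$.*

*(b) Some $W\subseteq V$ with $|W|\ge3|V|/4$ is $n$-expanding.*

The second lemma is our main technical result, and it uses the log-linear form.

**Lemma 2.** *If $W\subseteq\Theta\times\mathcal P$ is $n$-expanding, there is a predictor $Q$ with*
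$$\frac1{|W|}\sum_{f\in W}R(f,Q)\le\Delta_n:=C_0\,\frac{b^2d\,\log^4(e\,bdnK)}{n},$$
*where $C_0$ is an absolute constant.*

In case (b), Markov's inequality gives $R(f,Q)\le2\Delta_n$ on half of $W$, which is at least $3/8$ of $V$. Hence Algorithm 1 is well defined with $\Delta=\Delta_n$.

Lemma 2 says that on an expanding family, a predictor that has seen *no* training data does about as well as the non-private guarantee for $n$ users.

**Why Lemma 2 holds.** Choose coordinates $x$ in which the parameters in $W$ are centered and have covariance about $sI$, for a moderately large $s$. Let $Q$ run a second-order online learner inside the document. For a document $z$, this produces a displacement $w_z$ and a matrix $0\preceq B_z\preceq I$ that records which directions $z$ determines. We prove the pointwise bound
$$\log\frac{p_x(z)}{Q(z)}\le\Big(\langle w_z,x\rangle-\tfrac14\|w_z\|^2\Big)+\Big(a\operatorname{tr}B_z-\tfrac18x^\top B_zx\Big),\tag{2}$$
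where $a=(1+b)(1+\log(1+K))$.

If the first bracket were large on average, $w_z$ would correlate with $x$. A block could then estimate the mean of $w_z$, contradicting (1).

If $B_z$ were independent of $x$, the second bracket would be at most about zero on average once $s\ge8a$. The difficulty is that the text decides which directions are observed, and the text depends on $x$. So $B_z$ might have large trace and yet avoid the one direction $x$.

Expansion excludes this too. Consecutive states of the chain generate a common block, so their expected matrices nearly agree in *every* direction. After logarithmically many steps the chain has averaged these matrices over $W$. Hence nearly every hypothesis has roughly the average matrix.

This also explains the saving over direct private preconditioning. Gaussian noise on the average of the $B_z$ would have operator norm of order $d/(N\varepsilon)$, which is useless when $N\varepsilon\ll d$. Algorithm 1 never adds noise to this matrix. It uses the fact that the expected matrix is determined by the hypothesis.

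## 4 Synthetic Examples: Lower Bounds

Biased coin flips suffice to show that Theorem 1 is tight, and that it needs both approximate DP and adaptation in context.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/\sqrt d$. In each case below, there is a model with binary tokens, $b=1$ and $|\mathcal P|=1$ on which every $(\varepsilon,\delta)$ user-level DP algorithm of the stated kind obeys the bound.*

*(a) If $K\ge d$, then $\ \sup_f\mathbb E R(f,\hat Q)\ge c_0\,d\min\{1,\sqrt d/(N\varepsilon)\}$.*

*(b) If $K\ge d$ and $\delta=0$, then $\ \sup_f\mathbb E R(f,\hat Q)\ge c_0\,d\min\{1,d/(N\varepsilon)\}$.*

*(c) If the output always has the form $\hat Q=p_{\hat\theta}$, then $\ \sup_f\mathbb E R(f,\hat Q)\ge c_0\,K\min\{1,d/(N\varepsilon)\}$.*

Part (c) applies to the models trained by ELS and ULS, for any group size, clip norm, optimizer and compute budget. It does not apply to those models after further personalization.

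## 5 Related Work

### 5.1 Comparison to Charles et al.

Charles et al. [1] give a tight accountant for ELS and compare ELS with ULS at a fixed compute budget. They also personalize the trained models and find a similar gain for both. We drop the compute constraint and identify the best achievable loss. Our results suggest designing training and personalization together: Algorithm 1 spends privacy only when no single adaptive predictor serves a large part of the remaining hypotheses.

### 5.2 Theory of User-Level DP

**Independent examples.** Levy et al. [3] obtained $\sqrt K$ savings for i.i.d. examples, and Ghazi et al. [4] extended them to all statistical tasks. Optimal convex rates appear in [5, 6], and heavy tails are treated in [7]. These analyses use concentration across a user's examples, which fails in our model. The black-box method of Afzali et al. [8] accepts arbitrary convex user losses and returns a parameter vector, so Theorem 2(c) applies to it.

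**Density estimation.** Without privacy, Bayesian mixtures achieve $\tilde O(d/N)$ per document [10]. Han et al. [11] show that Markov chains can be predicted without a mixing assumption. Private hypothesis selection [9] uses a number of samples linear in the logarithm of a global or local covering number, which here can be of order $d$.

**Sources of our techniques.**

- Shrinking a version space with private queries comes from the median mechanism [12]. Alternating between covering and distinguishing is close to Feldman's characterization of statistical queries [13]. Feldman and Steinke [14] answer $J$ adaptive queries with about $\sqrt J$ blocks.
- Lemma 1 is the usual peeling argument for sparse cuts [15].
- Lemma 2 was inspired by Naor's theorem that expanders do not embed in low-dimensional normed spaces [16], and by the dense-ball-or-sparse-cut dichotomy of [17]. Its matrix step is related to the matrix concentration derived from Poincaré inequalities in [18].
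- The learner behind (2) is a variant of the online Newton step [19] and of improper online logistic regression [20, 21].
- Theorem 2(a) is a fingerprinting argument [22], written as a score attack [23].

What is new is Lemma 2 and its use for private learning.

### 5.3 Personalization and User-Level DP

Releasing a predictor that adapts to each user is a form of private meta-learning [24, 25]. Bietti et al. [26] show that personalization improves the privacy–accuracy trade-off for convex losses. For a fixed level of personalization, their privacy term does not decrease with the number of samples per user. Denevi et al. [27] learn a shared initialization for online learners, without privacy.

## 6 Discussion

For log-linear fine-tuning, dependence within a user's text does not destroy the value of more text. The per-token error falls as $1/K$, and about $\sqrt d/\varepsilon$ users suffice to improve on in-context learning alone. The full rate requires a predictor that adapts to the user, and it requires $\delta>0$.

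**Limitations.** Algorithm 1 enumerates an exponentially large net, and its constants are large. We do not know whether the rate is achievable in polynomial time. The theorem assumes a well-specified model and a prompt family of bounded size. We prove tightness only for $K\ge d$, $\log|\mathcal P|=\tilde O(d)$ and polylogarithmic $b$. Finally, Lemma 2 needs logits that are linear in the parameters. We were unable to decide whether about $\sqrt{\log M}/\varepsilon$ users give a similar gain for every class of $M$ models.

## References

1. Z. Charles, A. Ganesh, R. McKenna, H. B. McMahan, N. Mitchell, K. Pillutla, K. Rush. Fine-tuning large language models with user-level differential privacy. arXiv:2407.07737, 2024.
2. L. Chua et al. Mind the privacy unit! User-level differential privacy for language model fine-tuning. arXiv:2406.14322, 2024.
3. D. Levy et al. Learning with user-level privacy. NeurIPS, 2021.
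4. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. NeurIPS, 2023.
5. H. Asi, D. Liu. User-level differentially private stochastic convex optimization: Efficient algorithms with optimal rates. arXiv:2311.03797, 2023.
6. A. Lowy, D. Liu, H. Asi. Faster algorithms for user-level private stochastic convex optimization. NeurIPS, 2024.
7. A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460, 2026.
8. M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.
9. M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS, 2019.
10. Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Ann. Statist., 1999.
11. Y. Han, S. Jana, Y. Wu. Optimal prediction of Markov chains with and without spectral gap. NeurIPS, 2021.
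12. A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. STOC, 2010.
13. V. Feldman. A general characterization of the statistical query complexity. COLT, 2017.
14. V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT, 2017.
15. R. Kannan, S. Vempala, A. Vetta. On clusterings: Good, bad and spectral. J. ACM, 2004.
16. A. Naor. A spectral gap precludes low-dimensional embeddings. SoCG, 2017.
17. A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. STOC, 2018.
18. D. Huang, J. Tropp. From Poincaré inequalities to nonlinear matrix concentration. Bernoulli, 2021.
19. E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Mach. Learn., 2007.
20. R. Jézéquel, P. Gaillard, A. Rudi. Efficient improper learning for online logistic regression. COLT, 2020.
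21. N. Agarwal, S. Kale, J. Zimmert. Efficient methods for online multiclass logistic regression. ALT, 2022.
22. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
23. T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.
24. J. Li, M. Khodak, S. Caldas, A. Talwalkar. Differentially private meta-learning. ICLR, 2020.
25. M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: Modeling and separations. arXiv:2412.12374, 2024.
26. A. Bietti, C.-Y. Wei, M. Dudík, J. Langford, Z. S. Wu. Personalization improves privacy–accuracy tradeoffs in federated learning. ICML, 2022.
27. G. Denevi, D. Stamos, M. Pontil. Online parameter-free learning of multiple low variance tasks. UAI, 2020.
28. C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS, 2020.
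29. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
30. J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS-B, 2022.
31. A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. Inform. and Comput., 1989.
32. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Privacy and Utility of Cover-or-Test

This appendix proves the formal version of Theorem 1, assuming Lemmas 1 and 2.

**Theorem 3.** *Let $0<\varepsilon\le1$ and $0<\delta<1$. Put $D=d+\log|\mathcal P|$ and $\Lambda=\log(e\,bDNK/\delta)$. There is an $(\varepsilon,\delta)$ user-level DP algorithm such that, for every $f\in\Theta\times\mathcal P$,*
$$\mathbb E\,R(f,\hat Q)\le C\,b^2\Lambda^6\,d\min\Big\{1,\frac{\sqrt D}{N\varepsilon}\Big\},$$
*where $C$ is an absolute constant. Privacy holds for all datasets, whether or not they come from the model.*

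**Normalization.** The model $p_\theta$ is unchanged when $\theta$ moves in the kernel of $\|\cdot\|_*$. Passing to the quotient can only decrease $d$, so we assume that $\|\cdot\|_*$ is a norm. By John's theorem we choose coordinates with $\|\theta\|_*\le\|\theta\|\le\sqrt d\,\|\theta\|_*$, where $\|\cdot\|$ is Euclidean. Then
$$\|\phi(h,y)-\phi(h,y')\|\le1,\qquad \|\theta\|\le b\sqrt d\ \text{ on }\Theta.\tag{3}$$

Because the blocks are reused, we need a transfer theorem.

**Lemma 3** (Jung et al. [28]). *Suppose an $(\varepsilon',\delta')$-DP mechanism answers adaptively chosen $[0,1]$-valued mean queries on an i.i.d. sample. Suppose that all answers are within $\alpha$ of the sample means, except with probability $\beta$. Then for any $u,v>0$, all answers are within $\alpha+e^{\varepsilon'}-1+u+2v$ of the population means, except with probability $\beta/u+\delta'/v$.*

The last step of the algorithm combines the exponential mechanism [29] with the standard analysis of exponential weights.

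**Lemma 4.** *Let $N\ge3$ and $L=\log(N(J+1))$. Given at most $J+1$ predictors $Q_j$ and $N'$ fresh documents from $P_f$, an $\varepsilon$-DP algorithm returns $\hat Q$ with*
$$\mathbb ER(f,\hat Q)\le\min_jR(f,Q_j)+\frac2N+\frac{6L\log(J+1)}{\varepsilon N'}.$$

*Proof.* Let $\bar Q$ be the uniform mixture of the list, and put $Q'_j=(1-1/N)Q_j+\bar Q/N$. Then $R(f,Q'_j)\le R(f,Q_j)+2/N$. Since $\bar Q/N\le Q_j'\le(J+1)\bar Q$, the losses $\ell_t(j)=-\log Q'_j(z_t)$ have range at most $L$ over $j$.

Set $\eta=\varepsilon/(6L)$ and $\omega_t(j)\propto\exp(-\eta\sum_{u<t}\ell_u(j))$. Pick $t$ uniformly from $[N']$, draw $j,j'$ independently from $\omega_t$, and output $(Q'_j+Q'_{j'})/2$. Changing one document changes each $\omega_t(j)$ by a factor of at most $e^{2\eta L}$. The output is therefore $4\eta L$-DP, and $4\eta L\le\varepsilon$.

The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives
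$$\log\mathbb E_{\omega_t}e^{-\eta\ell_t}\le-\eta\,\mathbb E_{\omega_t}\ell_t+\eta^2\operatorname{Var}_{\omega_t}\ell_t .$$
The left sides telescope, so for every index $i$,
$$\sum_t\big(\mathbb E_{\omega_t}\ell_t-\eta\operatorname{Var}_{\omega_t}\ell_t\big)\le\sum_t\ell_t(i)+\frac{\log(J+1)}\eta.\tag{4}$$
The loss of the output on $z_t$ equals
$$\frac{\ell_t(j)+\ell_t(j')}2-\log\cosh\frac{\ell_t(j)-\ell_t(j')}2.$$
Integrating $\tanh x\ge x/(1+x)$ shows that $\log\cosh x\ge x^2/(2+2|x|)$. So the mean of this loss over $j,j'$ is at most $\mathbb E_{\omega_t}\ell_t-\operatorname{Var}_{\omega_t}\ell_t/(4+2L)$. As $\eta\le1/(4+2L)$, this is at most the $t$-th term on the left of (4). Since $z_t$ is independent of $\omega_t$, taking expectations and dividing by $N'$ proves the claim. ∎

*Proof of Theorem 3.*

**Parameters.** Let $\Theta^\circ\subseteq\Theta$ be a $\frac1{8NK}$-net in $\|\cdot\|_*$ of size at most $(1+16bNK)^d$. Start from $V=\Theta^\circ\times\mathcal P$. The loop lasts at most $J=\lfloor8\log|V|\rfloor+1=O(D\Lambda)$ rounds. For a large absolute constant $C_1$, set
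$$\varepsilon'=\frac{\varepsilon}{100},\qquad \delta'=\min\Big\{\delta,\frac1{200N}\Big\},\qquad m=\Big\lceil\frac{C_1\sqrt J\log(2J/\delta')}\varepsilon\Big\rceil,$$
$$\sigma=\frac{\sqrt{2J\log(1.25/\delta')}}{m\varepsilon'},\qquad n=\Big\lfloor\frac N{2m}\Big\rfloor .$$
If $n=0$, output $Q_0$ without reading the data. Otherwise run Algorithm 1 with $\Delta=\Delta_n$.

**Privacy.** Replacing a block changes each tested average by at most $1/m$. An adaptive composition of $J$ such Gaussian releases is at least as private as one Gaussian release with sensitivity $\sqrt J/m$ and noise $\sigma$ [30]. Hence the loop is $(\varepsilon',\delta')$-DP with respect to blocks, and so with respect to users. Step 3 is $\varepsilon$-DP and uses different users. The whole algorithm is $(\varepsilon,\delta)$-DP.

**Discretization.** Let $f=(\theta,\nu)$ be the truth and let $f^\circ=(\theta^\circ,\nu)$ be a nearest net point. Put $\xi=1/(8N)$. For every $z$,
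$$|\log p_\theta(z)-\log p_{\theta^\circ}(z)|\le K\|\theta-\theta^\circ\|_*\le\xi.$$
In particular, $P_f^n$ and $P_{f^\circ}^n$ are within total variation distance $1/8$.

For a predictor $Q$, write $X=\log(p_{\theta^\circ}/Q)$ as $(X+e^{-X}-1)+(1-e^{-X})$. The first part is nonnegative and has mean $R(f^\circ,Q)$ under $P_{f^\circ}$. The second has mean at most $1-e^{-\xi}\le\xi$ under $P_f$. Therefore
$$R(f,Q)\le e^\xi R(f^\circ,Q)+2\xi.\tag{5}$$
Also, $R(f^\circ,Q_0)\le\log|\Theta^\circ|=O(d\Lambda)$. Since $m=O(\sqrt D\,\Lambda^{3/2}/\varepsilon)$, this proves the theorem when $n=0$.

**Utility.** Suppose $n\ge1$, so that $\sqrt D\le N\varepsilon$. For large $C_1$, all noise values are at most $1/100$ in magnitude, except with probability $\delta'$. Apply Lemma 3 to the $m$ i.i.d. blocks with $\alpha=u=v=1/100$. Except with probability $200\delta'\le1/N$, every noisy average differs from $P_f^n(\psi=1)$ by less than $1/8$.

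On this event no test deletes $f^\circ$. If $f^\circ\in V_0$, then $P_f^n(\psi=1)\le3/8$, so the test deletes $V_1$. The case $f^\circ\in V_1$ is symmetric. Since $V$ ends empty, $f^\circ$ is deleted by a Cover step, and the list contains a $Q$ with $R(f^\circ,Q)\le2\Delta_n$. Off this event, the list still contains $Q_0$.

By (5) and Lemma 4,
$$\mathbb ER(f,\hat Q)=O\Big(\Delta_n+\frac{d\Lambda}N+\frac{\Lambda^2}{N\varepsilon}\Big).$$
Finally, $n\ge N/(4m)$ gives $\Delta_n=O\big(b^2\Lambda^{11/2}d\sqrt D/(N\varepsilon)\big)$. ∎

## B Proof of Lemma 1

Let $\pi$ be uniform on $V$. For $S,S'\subseteq V$, define
$$p_S(Z)=\sum_{f\in S}\pi(f)P_f^n(Z),\qquad e(S,S')=\sum_Z\min\{p_S(Z),p_{S'}(Z)\}.$$
The function $e$ is monotone and subadditive in each argument.

Start with $U=\emptyset$ and $W=V$. While $\pi(U)<1/4$, look for a nonempty $S\subseteq W$ with
$$\pi(S)\le\pi(W)/2\quad\text{and}\quad e(S,W\setminus S)\le\pi(S)/32.$$
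If there is one, move it from $W$ to $U$. If there is none, stop.

Suppose that the process ends with $\pi(U)\ge1/4$. The last step moved at most half of a set of mass above $3/4$, so $\pi(W)\ge3/8$. Monotonicity and subadditivity give $e(U,W)\le\pi(U)/32\le1/32$.

The test $\psi=\mathbf 1\{p_W>p_U\}$ decides between $U$ and $W$ with $\pi$-average error $e(U,W)$. By Markov's inequality, the hypotheses on which its error exceeds $1/4$ have mass at most $1/8$. Removing them from $U$ and $W$ gives $V_0$ and $V_1$, which proves (a).

Otherwise $\pi(W)>3/4$ and no such $S$ exists. Consider the resampling chain on $W$ and a nonempty $S$ with $\pi(S)\le\pi(W)/2$. Started uniformly in $S$, the chain leaves $S$ with probability
$$\frac1{\pi(S)}\sum_Z\frac{p_S(Z)\,p_{W\setminus S}(Z)}{p_W(Z)}\ge\frac{e(S,W\setminus S)}{2\pi(S)}>\frac1{64}.$$
By Cheeger's inequality, a reversible chain with conductance $\Phi$ has spectral gap at least $\Phi^2/2$ [31]. The gap is therefore at least $2^{-13}$, which proves (b). ∎

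## C Proof of Lemma 2

We first construct the predictor.

**Lemma 5.** *Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex with $0\in\mathcal X$. Let $(p_x)$ be a log-linear model whose features $\varphi$ satisfy*
$$\|\varphi(h,y)-\varphi(h,y')\|\le1,\qquad\langle x-x',\varphi(h,y)-\varphi(h,y')\rangle\le2b\quad(x,x'\in\mathcal X).$$
*There are a predictor $Q$, vectors $w_z$ and matrices $0\preceq B_z\preceq I$ such that (2) holds for all $x\in\mathcal X$ and all $z$. Moreover, $B_z\preceq\sum_{k=1}^KH_k$, where each $H_k$ is the covariance of $\varphi(h,y)$ for some history $h$ and some law of $y$.*

*Proof.* Put $\alpha=1/(1+b)$.

**Curvature.** Fix $h$ and $y$, and let $\ell(x)=-\log p_x(y\mid h)$. For $w,x\in\mathcal X$, let $r(t)=\ell(w+t(x-w))$. Then $r''(t)$ is the variance of $\langle x-w,\varphi(h,\cdot)\rangle$ under $p_{w+t(x-w)}(\cdot\mid h)$. This law is pointwise at least $e^{-2bt}p_w(\cdot\mid h)$, so $r''(t)\ge e^{-2bt}r''(0)$.

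For $u>0$, the inequality $e^{-u}\ge(2-u)/(2+u)$ gives
$$\int_0^1(1-t)e^{-ut}\,dt=\frac{e^{-u}+u-1}{u^2}\ge\frac1{2+u}.$$
Taylor's formula with $u=2b$ now yields
$$\ell(w)-\ell(x)\le\langle\nabla\ell(w),w-x\rangle-\tfrac\alpha2\|w-x\|^2_{\nabla^2\ell(w)},\tag{6}$$
where $\|v\|_A^2=v^\top Av$.

**The predictor.** Start from $w_0=0$ and $A_0=I$. At position $k$, with history $h$, let
$$g_y=-\nabla_x\log p_x(y\mid h)\big|_{x=w_{k-1}},\qquad H_k=\sum_yp_{w_{k-1}}(y\mid h)\,g_yg_y^\top,\qquad A_k=A_{k-1}+\alpha H_k.$$
The matrix $H_k$ is the covariance of the features. It equals the Hessian of the loss at $w_{k-1}$, whichever token occurs. Each $g_y$ is an average of feature differences, so $\|g_y\|\le1$. Predict
$$Q(y\mid h)\propto p_{w_{k-1}}(y\mid h)\exp\big(\tfrac12\|g_y\|^2_{A_k^{-1}}\big).$$
After seeing $y_k$, put $g=g_{y_k}$. Let $w_k$ be the projection of $w_{k-1}-A_k^{-1}g$ onto $\mathcal X$ in the norm $\|\cdot\|_{A_k}$.

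**Regret.** Since $e^{u/2}\le1+u$ on $[0,1]$, the logarithm of the normalizing constant of $Q(\cdot\mid h)$ is at most
$$\operatorname{tr}(A_k^{-1}H_k)=\frac1\alpha\operatorname{tr}(I-A_k^{-1}A_{k-1})\le\frac1\alpha\log\frac{\det A_k}{\det A_{k-1}}.$$
Projection does not increase the distance to $x$, so
$$\langle g,w_{k-1}-x\rangle-\tfrac12\|g\|^2_{A_k^{-1}}\le\tfrac12\|w_{k-1}-x\|^2_{A_k}-\tfrac12\|w_k-x\|^2_{A_k}.$$
Combining these two bounds with (6) gives
$$\log\frac{p_x(y_k\mid h)}{Q(y_k\mid h)}\le\tfrac12\|w_{k-1}-x\|^2_{A_{k-1}}-\tfrac12\|w_k-x\|^2_{A_k}+\frac1\alpha\log\frac{\det A_k}{\det A_{k-1}}.$$
Summing over $k$,
$$\log\frac{p_x(z)}{Q(z)}\le\tfrac12\|x\|^2-\tfrac12\|w_K-x\|_{A_K}^2+\frac1\alpha\log\det A_K.\tag{7}$$

**Passing to a bounded matrix.** Set $w_z=w_K$ and $B_z=I-A_K^{-1}$. Then $0\preceq B_z\preceq I$ and $B_z\preceq A_K-I\preceq\sum_kH_k$.

Each eigenvalue $\lambda$ of $A_K$ lies in $[1,1+K]$ and satisfies $\log\lambda\le(1+\log\lambda)(1-1/\lambda)$. So the last term of (7) is at most $a\operatorname{tr}B_z$. Since $A_K\succeq I+B_z$, the first two terms sum to at most
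$$\langle w_z,x\rangle-\tfrac12\|w_z\|^2-\tfrac12\|w_z-x\|_{B_z}^2.$$
Finally, $x^\top B_zx\le2\|w_z-x\|^2_{B_z}+2\|w_z\|^2$, and (2) follows. ∎

We also use the matrix Chernoff bound [32]. If $Y_1,\dots,Y_n$ are i.i.d. $d\times d$ matrices with mean $I$ and $0\preceq Y_i\preceq LI$, then for $0<\zeta<1$,
$$\Pr\Big[\Big\|\frac1n\sum_iY_i-I\Big\|_{\rm op}>\zeta\Big]\le2d\,e^{-\zeta^2n/(3L)}.\tag{8}$$

*Proof of Lemma 2.* Throughout, $f=(\theta,\nu)$ is uniform on $W$ and $z\sim P_f$.

**Step 1: whitening.** Put
$$\bar\theta=\mathbb E\theta,\qquad\tau=\frac1{nK},\qquad\Sigma=\operatorname{Cov}(\theta)+\tau I,\qquad s=b^2+16a.$$
Reparametrize by $x=\sqrt s\,\Sigma^{-1/2}(\theta-\bar\theta)$, with base model $p_{\bar\theta}$ and features $\varphi=\Sigma^{1/2}\phi/\sqrt s$. Let $\mathcal X$ be the image of $\Theta$.

For $u=\phi(h,y)-\phi(h,y')$ we have $|\langle\theta,u\rangle|\le b$ and $\|u\|\le1$. Hence $u^\top\Sigma u\le b^2+1\le s$, and Lemma 5 applies. Take $Q,w_z,B_z$ from that lemma. By the definition of $x$ and by (3),
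$$\mathbb Ex=0,\qquad\mathbb Exx^\top=s(I-\tau\Sigma^{-1}),\qquad\mathbb E\|x\|^2\le sd,\qquad\|x\|^2\le X:=4sb^2dnK.$$

By (3), any covariance of $\phi(h,\cdot)$ has trace at most 1. So $s\operatorname{tr}(H_k\Sigma^{-1})\le1$, and $s\tau\operatorname{tr}(B_z\Sigma^{-1})\le\tau K=1/n$. With $\bar B=\mathbb EB_z$, this gives
$$\mathbb E\,x^\top\bar Bx\ge s\operatorname{tr}\bar B-\frac1n.\tag{9}$$

**Step 2: the first bracket of (2).** Let $v(f)=\mathbb E[w_z\mid f]$. The average of $w_z$ over a block estimates $v(f)$ with mean squared error at most $\mathbb E\|w_z\|^2/n$. The posterior mean does at least as well. Applying (1) to each coordinate,
$$\mathbb E\|v-\mathbb Ev\|^2\le\frac{\mathbb E\|w_z\|^2}{\gamma n}.$$
Since $\mathbb Ex=0$, Cauchy–Schwarz gives
$$\mathbb E\langle w_z,x\rangle=\mathbb E\langle v-\mathbb Ev,x\rangle\le\sqrt{\frac{sd\,\mathbb E\|w_z\|^2}{\gamma n}}\le\tfrac14\mathbb E\|w_z\|^2+\frac{sd}{\gamma n}.\tag{10}$$

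**Step 3: the second bracket of (2).** Set
$$\rho=\big\lceil\gamma^{-1}\log(nX\sqrt d)\big\rceil,\qquad\zeta=\frac1{4\rho},\qquad\kappa=\frac{96\rho^2\log(8\rho dnX)}n.$$
Let $G(f)=\mathbb E[B_z\mid f]+\kappa I$ and $\bar G=\bar B+\kappa I$. Run the resampling chain $f_0,Z_1,f_1,\dots,Z_\rho,f_\rho$ from stationarity, and let $x_0$ be the parameter of $f_0$. We claim that
$$\mathbb E\,x_0^\top G(f_\rho)x_0\le2\,\mathbb E\,x_0^\top G(f_0)x_0+\frac1n.\tag{11}$$

If $\kappa>1$, then $G(f_\rho)\preceq2\kappa I\preceq2G(f_0)$ always, and (11) holds. Suppose $\kappa\le1$, and let $\hat G(Z)$ be the average of $B_z+\kappa I$ over a block $Z$. Given $f$, the matrices $G(f)^{-1/2}(B_z+\kappa I)G(f)^{-1/2}$ have mean $I$ and norm at most $2/\kappa$. By (8), a block $Z\sim P_f^n$ satisfies
$$(1-\zeta)G(f)\preceq\hat G(Z)\preceq(1+\zeta)G(f)\tag{12}$$
except with probability $2de^{-\zeta^2n\kappa/6}=1/(4\rho nX)$.

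By Bayes' rule, *both* $(f_{i-1},Z_i)$ and $(f_i,Z_i)$ have the law of a uniform hypothesis together with a block drawn from it. So (12) holds for all $2\rho$ pairs, except with probability $1/(2nX)$. On that event,
$$G(f_\rho)\preceq\Big(\frac{1+\zeta}{1-\zeta}\Big)^\rho G(f_0)\preceq e^{2/3}G(f_0)\preceq2G(f_0).$$
Off that event we use $x_0^\top G(f_\rho)x_0\le2X$. This proves (11).

On the other hand, $T$ has spectrum in $[0,1-\gamma]$ on mean-zero functions. Applying this to each entry of $G$,
$$\mathbb E\big\|\mathbb E[G(f_\rho)\mid f_0]-\bar G\big\|_F^2\le e^{-2\gamma\rho}\,\mathbb E\|G-\bar G\|_F^2\le e^{-2\gamma\rho}d\le(nX)^{-2}.$$
Since $\|x_0\|^2\le X$ and $\bar G\succeq\bar B$, it follows from (9) that
$$\mathbb E\,x_0^\top G(f_\rho)x_0\ge\mathbb E\,x_0^\top\bar Gx_0-\frac1n\ge s\operatorname{tr}\bar B-\frac2n.$$
Combine this with (11) and with $\mathbb E\,x^\top G(f)x\le\mathbb E\,x^\top B_zx+\kappa sd$ to obtain
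$$\mathbb E\,x^\top B_zx\ge\frac s2\operatorname{tr}\bar B-\kappa sd-\frac3{2n}.\tag{13}$$

**Step 4: conclusion.** Take expectations in (2) and insert (10) and (13):
$$\mathbb E\,R(f,Q)\le\frac{sd}{\gamma n}+\Big(a-\frac s{16}\Big)\operatorname{tr}\bar B+\frac{\kappa sd}8+\frac3{16n}.$$
The trace term is nonpositive because $s\ge16a$. With $\Lambda_0=\log(e\,bdnK)$, we have $s=O(b^2\Lambda_0)$, $\rho=O(\Lambda_0)$ and $\kappa=O(\Lambda_0^3/n)$. The right side is therefore $O(b^2d\Lambda_0^4/n)$. ∎

## D Proof of Theorem 2

Tokens are $\pm1$ and $p_0$ is uniform. A token with feature $\phi(h,y)=(y/2)e_j$ has mean $\mu_j=\tanh(\theta_j/2)$. In our examples $\|\theta\|_*=\|\theta\|_\infty$, so every $\mu\in[-1/3,1/3]^d$ is allowed. By Pinsker's inequality, predicting mean $\hat\mu_j$ for such a token costs at least $(\hat\mu_j-\mu_j)^2/2$ in excess loss.

For (a) and (b), the prompt is $c\in\{0,1\}$, with $\Pr[c=1]=q$. If $c=1$, token $j\le d$ has feature $(y/2)e_j$. All other features are zero. Let $Y$ denote the first $d$ tokens of a new document with $c=1$.

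**(a)** Take $q=\min\{1,\sqrt d/(13N\varepsilon)\}$. Draw the $\mu_j$ independently from the density $3\cos^2(3\pi t/2)$ on $[-1/3,1/3]$. This density vanishes at the endpoints and has Fisher information $9\pi^2$.

Let $\hat\mu_j\in[-1,1]$ be the mean of $\hat Q(\cdot\mid1,Y_{<j})$, and put $\mathcal E=\mathbb E\|\hat\mu-\mu\|^2$. Then $\mathbb ER\ge q\mathcal E/2$, so it suffices to show that $\mathcal E>d/400$. Suppose not. With $F_j(\mu)=\mathbb E[\hat\mu_j\mid\mu]$, integration by parts and Cauchy–Schwarz give
$$\sum_j\mathbb E\,\partial_jF_j\ge d-3\pi\sqrt{d\,\mathcal E}\ge\frac d2.\tag{14}$$

The law of $Y_{<j}$ does not involve $\mu_j$, so only the training documents contribute to $\partial_jF_j$. Thus
$$\sum_j\partial_jF_j=\sum_{u=1}^N\mathbb E\big[c_u\langle\hat\mu,S_u\rangle\mid\mu\big],\qquad S_{u,j}=\frac{y_{u,j}-\mu_j}{1-\mu_j^2}.$$
Condition on $\mu$ and on $c_u=1$. The coordinates of $S_u$ are independent and centered, are bounded by $3/2$, and have variance at most $9/8$.

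Let $\hat\mu'$ be computed with document $u$ replaced by a fixed document. Then $\langle\hat\mu',S_u\rangle$ has mean zero and expected absolute value at most $\sqrt{9d/8}$. Applying DP to the positive and negative parts of $\langle\hat\mu,S_u\rangle$, each bounded by $3d/2$, gives
$$\mathbb E\langle\hat\mu,S_u\rangle\le(e^\varepsilon-1)\sqrt{9d/8}+3\delta d\le6\varepsilon\sqrt d .$$
So the left side of (14) is at most $6Nq\varepsilon\sqrt d\le6d/13$, a contradiction.

**(b)** Take $q=\min\{1,d/(36N\varepsilon)\}$, and draw $\mu$ uniformly from $\{\pm1/3\}^d$. Then $I(\mu;Y)\ge d/18$.

Let $\mathbf z'$ be the training set with each document having $c=1$ replaced by a fixed document. It is independent of $\mu$. By group privacy,
$$I(\mu;\hat Q)\le I(\mathbf z;\hat Q\mid\mathbf z')\le\mathbb E\,\mathrm{KL}\big(\mathcal M(\mathbf z)\,\|\,\mathcal M(\mathbf z')\big)\le\varepsilon qN\le\frac d{36}.$$
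Hence
$$\mathbb ER\ge q\,I(\mu;Y\mid\hat Q)\ge q\big(I(\mu;Y)-I(\mu;\hat Q)\big)\ge\frac{qd}{36}.$$

**(c)** Now the prompt is a topic $c\in\{0,1,\dots,d\}$. Each topic $j\ge1$ has probability $q=\min\{1/d,1/(4N\varepsilon)\}$, and all $K$ of its tokens have feature $(y/2)e_j$. Topic $0$ has zero features. Draw $\mu$ uniformly from $\{\pm1/3\}^d$, and put $\hat\mu_j=\tanh(\hat\theta_j/2)$.

The datasets for the two signs of $\mu_j$ can be coupled to differ in $Nq$ users on average. Each such user changes the output law by at most $\varepsilon+\delta\le2\varepsilon$ in total variation. So the two output laws are within distance $1/2$, and any guess of the sign of $\mu_j$ fails with probability at least $1/4$. Therefore $\mathbb E(\hat\mu_j-\mu_j)^2\ge1/36$, and $\mathbb ER\ge Kqd/72$. ∎
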